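# The Dimension of Convex Parameter Recovery for Marked Bernoulli Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juditsky, Nemirovski, Xie and Xie recover the parameters of a marked Bernoulli process with a monotone link by solving a monotone variational inequality (VI). We ask whether the VI can be replaced by minimization of a convex loss, and whether monotonicity of the link can be dropped. We allow arbitrary reparametrizations and extra variables. As in their construction, we require a sum over observations whose conditional expectation, after every history, is solved by one fixed point representing the true parameter and rejects wrong predictions.

For two event categories, $K$ locations and memory depth $d$, we exhibit a strongly monotone piecewise linear link for which the VI has $4dK+2$ variables per location, while the smallest such convex loss has $3^{dK}+O(dK)$. We also construct bi-Lipschitz links, arbitrarily close to being monotone, for which every such monotone VI needs at least $3^{dK}$ variables.

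Smoothness removes both obstructions. Every bi-Lipschitz $C^1$ link admits a monotone VI of polynomial dimension, and an estimate that obeys the data-driven error bound of the linear model up to a link-dependent factor. Every bi-Lipschitz $C^2$ link admits a convex loss of polynomial dimension, but $C^1$ does not suffice for this. In both cases the degree of the polynomial must depend on the link.

## I. Introduction

Marked Bernoulli processes [1] describe events of several categories that excite or inhibit one another on a spatio-temporal grid. The probabilities of the $M$ categories at a location are obtained by applying a link function $\phi$ to a linear function of the last $d$ states of $K$ locations. When $\phi$ is nonlinear, Least Squares (LS) and Maximum Likelihood typically lead to nonconvex problems.

Following [2], the authors of [1] observe that if $\phi$ is a monotone vector field, then the true parameter solves a monotone VI whose operator has an unbiased estimate. They regard this use of VIs as their main novelty. The method has since been extended to other observation schemes [3], and to scalar links satisfying a Minty condition [4].

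Two improvements suggest themselves. First, one may try to dispense with VIs. The linear, sigmoid and softmax links are gradient fields, and for such links the VI amounts to minimizing a convex "matching loss" [5]. The operator of [1] is not a gradient in general, but this does not exclude a different loss in different variables. Second, one may try to dispense with monotonicity of $\phi$, again by changing variables. For $M=1$ neither question arises, since a continuous injective function on an interval is, up to sign, the derivative of a convex function. Both questions therefore concern marks.

We measure the cost of these improvements by the number of variables they need, in the spirit of extended formulations [16]. The admissible losses and operators are defined in Section II. They are sums over observations, and they identify the true parameter in conditional expectation after every history. With $m=dK$, our results for a fixed bi-Lipschitz link are as follows. The lower bounds use $M=2$.

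| Link | Variables in a monotone VI | Variables in a convex loss |
|---|---|---|
| strongly monotone | $O(m)$, by [1] | can be $3^m+O(m)$ (Theorem 1) |
| $C^2$ | polynomial (Theorem 3) | polynomial (Theorem 3) |
| $C^1$ | polynomial (Theorem 3) | can be at least $3^m$ (Theorem 2) |
| no further assumption | can be at least $3^m$ (Theorem 5) | can be at least $3^m$ (Theorem 1) |

The exponential bounds are within a factor 2 of the largest possible value, since $2\cdot3^m$ variables suffice to give every history its own probability vector. Theorems 2 and 5 also show that the degrees of the polynomials are unbounded over $C^\infty$ links. Theorem 4 extends the error bound proved in [1] for the linear link to all bi-Lipschitz $C^1$ links, monotone or not.

Convexity of multiclass losses composed with a link, without extra variables, is studied in [6]. Lower bounds on the dimension of convex surrogates are proved in [7], [8]. These use convexity to produce zero-mean subgradients, that is, an unbiased estimating equation. Here the VI already supplies such an equation in dimension $O(m)$, so a further consequence of convexity is needed. A gap between identification and identifiable elicitation is shown for central moments in [9]. Our gap is due to convexity alone, because nonconvex LS identifies the parameter in the original variables. Lower bounds for convex relaxations also follow from statistical query hardness [10], but the model of Theorem 1 is easy to learn.

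We borrow several tools: the convex potential of a scoring rule [12], cyclic monotonicity [13], rank bounds from orthogonality [14], [15], and polynomial features combined with a monotone link [11]. The main step in our lower bounds for convex losses is to show that, on small scales, such a loss forces a matrix indexed by histories and parameters to have low rank up to a vanishing *relative* error.

Section II describes the model and the two classes of procedures. Section III treats convex losses, and Section IV treats links that need not be monotone. One compactness argument is deferred to the appendix.

## II. Recovering parameters of a multi-state process

### A. Multi-state model

At time $t$, each of $K$ locations is in a state $\omega_{t\ell}\in\{0,\dots,M\}$, where $0$ means no event. We consider links that act location by location. We fix one location and write $y_t$ for its state.

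Put $m=dK$ and $n=Mm+1$. The history $\omega_{t-d}^{t-1}$ is encoded by $x_t\in\{0,1\}^n$. Coordinate $0$ equals 1, and the other coordinates are the indicators of $\omega_{(t-s)\ell}=j$ for $1\le s\le d$, $1\le\ell\le K$, $1\le j\le M$. Let $H$ be the set of these $(M+1)^m$ vectors. Let $S(x)$ be the support of $x\in H$ with coordinate $0$ removed.

The parameter is a matrix $\beta\in\mathbf R^{M\times n}$ with columns $\beta_i$, and $\beta_0$ is the birthrate. We write $|\cdot|$ for the Euclidean norm and $\|\beta\|_p$ for the $\ell_p$-norm of $(|\beta_i|)_i$. The parameter set is $\mathcal X=\{\beta:\|\beta\|_1\le1\}$, so that $\beta x$ ranges over the unit ball $U\subset\mathbf R^M$.

Let $\chi_0=0$ and $\chi_j=e_j$ for $j\ge1$. The model is
$$
\mathbf E\{\chi_{y_t}\mid\omega^{t-1}\}=\phi(\beta x_t).
$$
For $q\in\mathbf R^M$ we put $q_0=1-\sum_{j\ge1}q_j$. A link $\phi:U\to\mathbf R^M$ is *admissible* if it is bi-Lipschitz and $\phi_y(u)>0$ for all $u\in U$ and $0\le y\le M$.

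All our lower bounds use $M=2$ and links of the form
$$
\phi=q^*+\psi/10,\qquad q^*=(1/3,1/3),\qquad |\psi|\le13/8\ \text{ on }U. \tag{1}
$$
For such links all three probabilities are at least $1/10$.

### B. Convex and monotone formulations

**Definition 1.** A *convex formulation of dimension $D$* consists of a convex set $Z\subset\mathbf R^D$, a map $\beta\mapsto z_\beta$ from $\mathcal X$ to $Z$, and convex functions $L_{x,y}:Z\to\mathbf R$. For all $x\in H$ and $\beta,\beta'\in\mathcal X$, the function
$$
R_{x,\beta}(z)=\sum_{y=0}^M\phi_y(\beta x)L_{x,y}(z)
$$
must be minimized over $Z$ at $z_\beta$, and must not be minimized at $z_{\beta'}$ when $\beta'x\ne\beta x$.

**Definition 2.** A *monotone formulation of dimension $D$* consists of $Z$ and $z_\beta$ as above, and monotone fields $F_{x,y}:Z\to\mathbf R^D$. The fields $\overline F_{x,\beta}=\sum_y\phi_y(\beta x)F_{x,y}$ must satisfy
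$$
\langle\overline F_{x,\beta}(z_\beta),z-z_\beta\rangle\ge0\quad(z\in Z),\qquad
\langle\overline F_{x,\beta}(z_{\beta'}),z_{\beta'}-z_\beta\rangle>0\quad(\beta'x\ne\beta x). \tag{2}
$$

The corresponding estimates minimize $\sum_tL_{x_t,y_t}$, or solve the VI with operator $\sum_tF_{x_t,y_t}$. In each definition, the first requirement says that $z_\beta$ solves the expected problem for every horizon $N$ and every initial fragment. This is the property on which [1] is built. The second requirement says that $z_\beta$ is strictly preferred to the representative of any wrong prediction. No regularity of $z_\beta$ is assumed, and the dependence of $L_{x,y}$ and $F_{x,y}$ on the history is arbitrary.

Denote the smallest dimensions by $D_{\rm cvx}(\phi,m)$ and $D_{\rm mon}(\phi,m)$. If $\phi$ is strictly monotone, the field $F_{x,y}(z)=(\phi(zx)-\chi_y)x^T$ of [1] gives $D_{\rm mon}\le Mn$. For any admissible link, the saturated model $z=(z_x)_{x\in H}$ with loss $|z_x-\chi_y|^2$ gives
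$$
D_{\rm cvx},\ D_{\rm mon}\le M(M+1)^m .
$$

*Remark* [Scope]. The lower bounds also apply to losses and fields that involve the current states of all locations. Indeed, freeze the parameters of the other locations, make the locations conditionally independent, and average over their states. The bounds count variables, not running time. They do not cover multi-stage procedures, objectives that are not sums over observations, or losses for which the point representing $\beta$ moves with the distribution of histories.

## III. Convex losses: the case of a monotone link

In this section $M=2$. For $0<c\le1/2$, let
$$
\psi_c(u)=(u_1-c|u_2|,\;u_2-c|u_1|).
$$
This field is positively homogeneous, $3/2$-Lipschitz, and strongly monotone with modulus $1/2$.

### A. Two consequences of convexity

A family of pairs $(q,s)$ is *cyclically monotone* if $\sum_j\langle s^j,q^{j+1}-q^j\rangle\le0$ for every finite cycle of its members. The property is preserved by limits, and by translations and positive rescalings of either component.

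Given a convex formulation, define
$$
s_x(z)=\big(L_{x,0}(z)-L_{x,1}(z),\ L_{x,0}(z)-L_{x,2}(z)\big).
$$
Then $R_{x,\beta}(z)=L_{x,0}(z)-\langle s_x(z),\phi(\beta x)\rangle$.

**Lemma 1.** *Consider a convex formulation for an admissible link of the form (1), and fix $x\in H$.*

*(a) The pairs $(\phi(\beta x),s_x(z_\beta))$, $\beta\in\mathcal X$, are cyclically monotone. For almost every $u\in U$, the vector $s_x(z_\beta)$ is the same for all $\beta$ with $\beta x=u$.*

*(b) If $\beta x\neq\beta^\circ x$, then $s_x(z_\beta)\ne s_x(z_{\beta^\circ})$.*

*(c) Let $\mathcal B\subset\mathcal X$ be finite, $\beta^\circ\in\mathcal B$, and $z^\circ=z_{\beta^\circ}$. There are $w_1,w_2\in\mathbf R^D$ such that, for all $\beta\in\mathcal B$ and $\nu=1,2$,*
$$
\big|s_{x,\nu}(z_\beta)-s_{x,\nu}(z^\circ)-\langle w_\nu,z_\beta-z^\circ\rangle\big|
\le10\,|\phi(\beta x)-\phi(\beta^\circ x)|\,|s_x(z_\beta)-s_x(z^\circ)|. \tag{3}
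$$

*Proof.* (a) The function $G(q)=\sup_{z\in Z}[\langle s_x(z),q\rangle-L_{x,0}(z)]$ is convex. At $q=\phi(\beta x)$ the supremum is attained at $z_\beta$, so $s_x(z_\beta)\in\partial G(q)$. Summing subgradient inequalities gives cyclic monotonicity. The subdifferential is a singleton at almost every point of the domain of $G$, and the Lipschitz map $\phi^{-1}$ preserves null sets.

(b) Since $z_\beta$ minimizes $R_{x,\beta}$, adding $R_{x,\beta}(z^\circ)-R_{x,\beta}(z_\beta)\ge0$ to the left side below gives
$$
R_{x,\beta^\circ}(z_\beta)-R_{x,\beta^\circ}(z^\circ)\le\langle s_x(z_\beta)-s_x(z^\circ),\ \phi(\beta x)-\phi(\beta^\circ x)\rangle. \tag{4}
$$
The left side is positive when $\beta x\ne\beta^\circ x$.

(c) Let $\widehat L_y$ be the lower convex envelope of the values of $L_{x,y}$ at the points $z_\beta$, $\beta\in\mathcal B$, equal to $+\infty$ outside their convex hull. It is polyhedral, majorizes $L_{x,y}$, and agrees with $L_{x,y}$ at these points. Hence $z^\circ$ minimizes $\sum_yq_y\widehat L_y$, where $q=\phi(\beta^\circ x)$.

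By the sum rule for polyhedral functions [13, Theorem 23.8], there are $g_y\in\partial\widehat L_y(z^\circ)$ with $\sum_yq_yg_y=0$. For $\beta\in\mathcal B$, the numbers
$$
\varepsilon_y=L_{x,y}(z_\beta)-L_{x,y}(z^\circ)-\langle g_y,z_\beta-z^\circ\rangle
$$
are nonnegative, and $\sum_yq_y\varepsilon_y$ is the left side of (4). As $q_y\ge1/10$, each $\varepsilon_y$ lies between $0$ and the right side of (3). With $w_\nu=g_0-g_\nu$, the left side of (3) equals $|\varepsilon_0-\varepsilon_\nu|$. $\square$

Part (c) says that $s_x$ is nearly linear in $z$ on small scales. We next show that part (a) prevents it from being nearly polynomial in $\beta$.

Let $\Gamma=\{-T,\dots,T\}^2$. A *stencil of order $r$* is a tuple $\tau=(v;a_1,\dots,a_r)$ with $a_j\in\{e_1,e_2\}$, $v\in\Gamma$ and $v+\sum_ja_j\in\Gamma$. The associated finite difference is
$$
\Delta_\tau f=\sum_{I\subset\{1,\dots,r\}}(-1)^{r-|I|}f\Big(v+\sum_{j\in I}a_j\Big).
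$$
For $r=0$ this is $f(v)$.

**Lemma 2.** *For every $r\ge1$ and $c\in(0,1/2]$ there are an integer $T\ge r$ and $\gamma\in(0,1)$ with the following property. Let $\widetilde\psi,f:\Gamma\to\mathbf R^2$ satisfy*
$$
\max_\Gamma|\widetilde\psi-\psi_c|\le\gamma,\qquad f(0)=0,\qquad\max_\Gamma|f|=1,
$$
*and let the pairs $(\widetilde\psi(v),f(v))$ be cyclically monotone. Then $|\Delta_\tau f_\nu|\ge\gamma$ for some $\nu\in\{1,2\}$ and some stencil $\tau$ of order $r$.*

The proof is in the appendix.

### B. Toward a rank bound

**Lemma 3.** *Let $r,c,T,\gamma$ be as in Lemma 2, and let $|a|\le1/2$ and $0<h\le1/(8T)$. Suppose that an admissible link of the form (1) satisfies*
$$
|\psi(a+u)-a-\psi_c(u)|\le\gamma h/2\qquad\text{for }|u|\le2hT, \tag{5}
$$
*and has a convex formulation of dimension $D$. Then there are maps $f_x:\Gamma\to\mathbf R^2$ and vectors $w_{x,\nu},\zeta_{S,\tau}\in\mathbf R^D$ such that:*

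*(a) For each $x\in H$ we have $|f_x|\le1$, and some difference of order $r$ of a component of $f_x$ is at least $\gamma$ in absolute value.*

*(b) For all $x$ and $\nu$, all sets $S\subset\{1,\dots,n-1\}$ with $|S|\le r$, and all stencils $\tau$ of order $|S|$,*
$$
\big|\langle w_{x,\nu},\zeta_{S,\tau}\rangle-\mathbf 1\{S\subset S(x)\}\,\Delta_\tau f_{x,\nu}\big|\le5\cdot2^rhT. \tag{6}
$$

*Proof.* Choose $u^0$ with $|u^0|\le\gamma h/3$ such that all the points $u(v)=a+u^0+hv$, $v\in\Gamma$, avoid the finitely many null sets of Lemma 1(a). Let $\sigma_x(v)$ be the common value of $s_x(z_\beta)$ over all $\beta$ with $\beta x=u(v)$. Put
$$
f_x(v)=\frac{\sigma_x(v)-\sigma_x(0)}{\max_\Gamma|\sigma_x-\sigma_x(0)|},\qquad
\widetilde\psi(v)=\frac{\psi(u(v))-a}{h}.
$$
The denominator of $f_x$ is positive by Lemma 1(b). Since $|u^0+hv|\le2hT$, condition (5) and homogeneity give
$$
|\widetilde\psi-\psi_c|\le\gamma/2+(3/2)(\gamma/3)=\gamma .
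$$
Lemmas 1(a) and 2 now yield (a).

Let $S=\{i_1<\dots<i_s\}$ and $\tau=(v;a_1,\dots,a_s)$, with $s\le r$. For $I\subset\{1,\dots,s\}$, let $\beta^I$ have birthrate $u(v)$, column $i_j$ equal to $ha_j$ for $j\in I$, and all other columns zero. Then $\|\beta^I\|_1\le1/2+2hT+hr\le1$, and
$$
\beta^Ix=u(v^I_x),\qquad v^I_x=v+\sum_{j\in I}x_{i_j}a_j\in\Gamma .
$$
Let $\mathcal B$ consist of all these parameters, over all $S,\tau,I$. Let $\beta^\circ\in\mathcal B$ have birthrate $u(0)$ and no interactions.

For every $v\in\Gamma$,
$$
|\phi(u(v))-\phi(u(0))|\le\frac h{10}\Big(\frac32\sqrt2\,T+2\gamma\Big)\le\frac{hT}2 .
$$
Apply Lemma 1(c) and divide by the denominator of $f_x$. This gives vectors $w_{x,\nu}$ with
$$
|f_{x,\nu}(v^I_x)-\langle w_{x,\nu},z_{\beta^I}-z_{\beta^\circ}\rangle|\le5hT .
$$
Set $\zeta_{S,\tau}=\sum_I(-1)^{s-|I|}(z_{\beta^I}-z_{\beta^\circ})$, which does not depend on $x$. The alternating sum of the values $f_{x,\nu}(v^I_x)$ equals $\Delta_\tau f_{x,\nu}$ if $S\subset S(x)$. Otherwise some $x_{i_j}$ vanishes and the terms cancel in pairs. This proves (6). $\square$

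### C. The dimension of a convex loss

**Theorem 1** (A VI cannot be replaced by a small convex loss). *Let $\phi=q^*+\psi_{1/2}/10$. For every $m=dK\ge1$,*
$$
D_{\rm mon}(\phi,m)\le4m+2,\qquad 3^m\le D_{\rm cvx}(\phi,m)\le3^m+2m+1 .
$$

*Proof.* The first bound comes from the VI of [1].

*Lower bound.* We prove a slightly more general statement:

$(*)$ For all $m$ and $c$ there is $h_0(m,c)>0$ such that the hypotheses of Lemma 3 with $r=m$ and $h\le h_0$ imply $D\ge3^m$.

This suffices, since (5) holds for our link with $a=0$, $c=1/2$ and every $h$.

A difference of order $m$ is a signed sum of $2^{m-s}$ differences of order $s$, and $|S(x)|\le m$. By Lemma 3(a), each $x$ therefore has a component $\nu(x)$ and a stencil $\tau(x)$ of order $|S(x)|$ with
$$
|\Delta_{\tau(x)}f_{x,\nu(x)}|\ge2^{-m}\gamma .
$$
Consider the $3^m\times3^m$ matrices
$$
A_{xx'}=\langle w_{x,\nu(x)},\zeta_{S(x'),\tau(x')}\rangle,\qquad
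B_{xx'}=\mathbf 1\{S(x')\subset S(x)\}\,\Delta_{\tau(x')}f_{x,\nu(x)} .
$$
The rank of $A$ is at most $D$. When histories are ordered by $|S(x)|$, the matrix $B$ is triangular. In absolute value, its entries are at most $2^m$ and its diagonal entries are at least $2^{-m}\gamma$.

The matrices with these properties form a compact set of nonsingular matrices that does not depend on $h$. By (6), $A$ is within $5\cdot2^mhT$ of this set entrywise. So $A$ is nonsingular once $h$ is below a threshold depending only on $m$ and $c$. This proves $(*)$.

*Upper bound.* For $a\in[-1,1]$ and $s,\xi\in\mathbf R$, define
$$
\Phi(a,s)=\frac{a^2-s^2}2-\frac12\int_{-1}^a\Big|s+\frac{|t|}2\Big|\,dt,\qquad
V(a,\xi)=\max_s\,[\Phi(a,s)+\xi s].
$$
The function $\Phi$ is strongly concave in $s$. It is strictly convex in $a$, because $\partial_a\Phi=a-\frac12\big|s+\frac{|a|}2\big|$ is strictly increasing. Thus $V$ is finite and convex, and the maximizer in its definition is unique.

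Let $u\in U$ and $(\psi^1,\psi^2)=\psi_{1/2}(u)$. Then $\partial_a\Phi(u_1,\psi^2)=\psi^1$. Choose $\xi(u)$ so that $-\xi(u)$ is a supergradient of $\Phi(u_1,\cdot)$ at $\psi^2$. The maximizer for $V(u_1,\xi(u))$ is then $\psi^2$, and
$$
V(a,\xi)\ge\Phi(a,\psi^2)+\xi\psi^2\ge V(u_1,\xi(u))+\psi^1(a-u_1)+\psi^2(\xi-\xi(u)). \tag{7}
$$
If both inequalities are tight at $(a,\xi)=(u_1',\xi(u'))$, then $u_1'=u_1$ and the second component of $\psi_{1/2}(u')$ equals $\psi^2$. Hence $u'=u$.

Take variables $z=(b,\xi)$, where $b$ lies in the unit $\ell_1$-ball of $\mathbf R^n$ and $\xi\in\mathbf R^H$. Put
$$
L_{x,y}(z)=V(b^Tx,\xi_x)-10\,\langle(b^Tx,\xi_x),\ \chi_y-q^*\rangle .
$$
Let $z_\beta$ consist of the first row of $\beta$ and the numbers $\xi(\beta x)$. By (7) and its equality case, this is a convex formulation of dimension $n+3^m$. $\square$

### D. Smoother links

The exponential bound can persist for a continuously differentiable link. Moreover, approximating the link of Theorem 1 does not lead to polynomials of bounded degree.

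**Theorem 2** (Smoothing the link).

*(i) There is an admissible strongly monotone $C^1$ link with $D_{\rm cvx}(\phi,m)\ge3^m$ for all $m\ge1$.*

*(ii) For every $r\ge1$ there are $\delta_r,\alpha_r>0$ such that every admissible link $\phi=q^*+\psi/10$ with $\sup_U|\psi-\psi_{1/2}|\le\delta_r$ satisfies $D_{\rm cvx}(\phi,m)\ge\alpha_r\binom mr$ for all sufficiently large $m$. These links include strongly monotone $C^\infty$ ones.*

*Proof.* (i) The discs with centers $a_m=(2^{-m},0)$ and radii $\rho_m=2^{-m-2}$, $m\ge1$, are disjoint. Fix a smooth cutoff $\kappa$, supported in the unit disc and equal to 1 on $|u|\le1/2$. Put $\psi=\mathrm{id}-\sum_mb_m$, where
$$
b_m(a_m+u)=c_m\,\kappa(u/\rho_m)\Big(\sqrt{u_2^2+t_m^2},\ \sqrt{u_1^2+t_m^2}\Big).
$$
For $0<t_m\le\rho_m$ we have $\|b_m'\|\le Cc_m$, where $C\ge1$ depends only on $\kappa$. Take $c_m=2^{-m-1}/C$. The series then converges in $C^1$, with $\psi(0)=0$ and $\|\psi'-I\|\le1/2$. So (1) defines an admissible strongly monotone link.

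For each $m$, take $T,\gamma$ from Lemma 2 with $r=m$ and $c=c_m$. Choose $h\le h_0(m,c_m)$ with $2hT\le\rho_m/2$, and set $t_m=\gamma h/2$. Then (5) holds at $a=a_m$, and $(*)$ applies.

(ii) Take $T,\gamma$ from Lemma 2 with $c=1/2$. Put
$$
\lambda=(2^{r+1}|\Gamma|)^{-1},\qquad\alpha=\lambda4^{-r-1}.
$$
Choose $h\le1/(8T)$ with $5\cdot2^rhT/\gamma\le\alpha$, and set $\delta_r=\gamma h/2$. Then (1) holds and Lemma 3 applies with $a=0$.

Restrict attention to histories without events of category 2. Identify them with $\{0,1\}^m$, equipped with the uniform distribution. There are at most $1/\lambda$ pairs $(\nu,\tau)$ with $\tau$ of order $r$. Hence one pair satisfies $|\Delta_\tau f_{x,\nu}|\ge\gamma$ on a set $E$ of probability at least $\lambda$.

For $r$-element sets $S\subset\{1,\dots,m\}$, define
$$
g_S(x)=\frac{\langle w_{x,\nu},\zeta_{S,\tau}\rangle}{\Delta_\tau f_{x,\nu}}\quad(x\in E),\qquad g_S(x)=0\quad(x\notin E).
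$$
These functions lie in a space of dimension at most $D$. Let $\Pi$ be the orthogonal projector onto it. By (6), $g_S$ is uniformly within $\alpha$ of $\mathbf 1\{x\in E,\ S\subset S(x)\}$. In particular, $\|g_S\|_{L^2}\le2$.

The functions $\pi_S(x)=\prod_{i\in S}(2x_i-1)$ are orthonormal, and $\pi_S(x)=1$ when $S\subset S(x)$. Therefore
$$
2\|\Pi\pi_S\|_{L^2}\ge\langle g_S,\pi_S\rangle\ge\mathrm{Prob}\{x\in E,\ S\subset S(x)\}-\alpha .
$$
For large $m$, we have $|S(x)|\ge m/3$ outside an event of probability $\lambda/2$, and every such $S(x)$ contains at least a fraction $4^{-r}$ of the sets $S$. So the average of the right side over $S$ is at least $\alpha$. Since $\sum_S\|\Pi\pi_S\|_{L^2}^2\le D$, we obtain $D\ge\frac{\alpha^2}4\binom mr$.

Finally, replacing $|u_j|$ by $\sqrt{u_j^2+\delta_r^2}$ in $\psi_{1/2}$ gives a strongly monotone $C^\infty$ example. $\square$

## IV. General link functions

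### A. Smooth links

In this subsection and the next, $M$ is arbitrary and the link need not be monotone. Smoothness is understood on a neighborhood of $U$. We fix $\mu>0$ with $|\phi(u)-\phi(v)|\ge\mu|u-v|$ on $U$.

Let $P:\mathbf R^M\to\mathbf R^M$ be a polynomial map of degree at most $k$, where $k\ge1$. Write $P(u)=\sum_{j\le k}P_j(u,\dots,u)$ with $j$-linear maps $P_j$. Define $P[\beta]\in\mathbf R^{M\times n^k}$ as the matrix whose column $(i_1,\dots,i_k)$ is
$$
\sum_{j\le k}P_j(\beta_{i_1},\dots,\beta_{i_j})\,\mathbf 1\{i_{j+1}=\dots=i_k=0\}.
$$
Coordinate $0$ of $x$ equals 1, so multilinearity gives
$$
P(\beta x)=P[\beta]\,x^{\otimes k},\qquad
\|P[\beta]-P[\beta']\|_1\le C_0\|\beta-\beta'\|_1\quad(\beta,\beta'\in\mathcal X). \tag{8}
$$
Here $C_0=\sum_jj\|P_j\|$ does not depend on $n$.

**Theorem 3** (Formulations of polynomial dimension). *Let $\phi$ be admissible.*

*(i) If $\phi$ is $C^1$, there is $k=k(\phi)$ with $D_{\rm mon}(\phi,m)\le Mn^k$ for all $m$.*

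*(ii) If $\phi$ is $C^2$, there is $k=k(\phi)$ with $D_{\rm cvx}(\phi,m)\le2Mn^k$ for all $m$.*

*Proof.* We use the Weierstrass approximation theorem with derivatives.

(i) Choose a polynomial map $P$ with $\|\phi'-P'\|\le\mu/3$ on $U$. Then $|P(u)-P(v)|\ge\frac{2\mu}3|u-v|$, so the map $P(u)\mapsto\phi(u)-P(u)$ is $1/2$-Lipschitz on $P(U)$. By Kirszbraun's theorem it extends to $\mathbf R^M$ with the same Lipschitz constant. Adding the identity gives a continuous field $\Psi$ with
$$
\phi=\Psi\circ P\ \text{ on }U,\qquad\langle\Psi(b)-\Psi(b'),b-b'\rangle\ge\tfrac12|b-b'|^2 . \tag{9}
$$
Put $z_\beta=P[\beta]$ and
$$
F_{x,y}(z)=\big(\Psi(zx^{\otimes k})-\chi_y\big)(x^{\otimes k})^T. \tag{10}
$$
By (8) and (9), these fields are monotone, $\overline F_{x,\beta}(z_\beta)=0$, and the second expression in (2) is at least $\frac12|P(\beta'x)-P(\beta x)|^2$.

(ii) Choose $P$ so that the second derivative of $E=\phi-P$ has norm at most $\mu^2/2$ on $U$. For $a,b\in\mathbf R^M$, put
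$$
Q_u(a,b)=b-P(u)+E'(u)(a-u),
$$
$$
\ell_y(a,b)=\max_{u\in U}\big\{|\phi(u)-\chi_y|^2+2\langle\phi(u)-\chi_y,Q_u(a,b)\rangle\big\}.
$$
Each $\ell_y$ is a maximum of affine functions, hence convex.

Let $v\in U$ and $\Delta=\phi(v)-\phi(u)$. Taylor's formula gives
$$
|Q_u(v,P(v))-\Delta|\le\mu^2|v-u|^2/4\le|\Delta|^2/4 .
$$
Since $|\phi(u)-\chi_y|\le\sqrt2$, the expression in braces at $(v,P(v))$ is at most
$$
|\phi(v)-\chi_y|^2-|\Delta|^2+\tfrac{\sqrt2}2|\Delta|^2 .
$$
Thus the maximum is attained at $u=v$, and $\ell_y(v,P(v))=|\phi(v)-\chi_y|^2$.

Now let $q=\phi(v)$. Taking $u=v$ in every maximum and using $\sum_yq_y(q-\chi_y)=0$, we obtain
$$
\sum_yq_y\ell_y(a,b)\ge\sum_yq_y|q-\chi_y|^2\qquad\text{for all }(a,b).
$$
At $(v',P(v'))$ the two sides differ by exactly $|\phi(v')-q|^2$. Hence $z_\beta=(\beta,P[\beta])$ and $L_{x,y}(z^1,z^2)=\ell_y(z^1x,z^2x^{\otimes k})$ form a convex formulation. $\square$

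### B. Performance guarantees

Following [1], define the observable condition numbers
$$
\theta_p=\max\Big\{\theta\ge0:\ \frac1N\sum_{t=1}^N|gx_t|^2\ge\theta\|g\|_p^2\quad\forall g\in\mathbf R^{M\times n}\Big\}.
$$
For the linear link, [1, Theorem 1 and Lemma 1] bound the $\ell_p$-error by a quantity of order $\sqrt{\ln(2Mn/\epsilon)/(N\theta_1\theta_p)}$. The same bound holds for every link in Theorem 3(i). It involves only the original regressors, so the lifted ones may be degenerate.

**Theorem 4** (Error bound without monotonicity). *Let $\phi$ be an admissible $C^1$ link and $\epsilon\in(0,1)$. There is an estimate $\widehat\beta$, obtained from $1+\lceil\log_2\log_2(2N)\rceil$ monotone VIs in $Mn^{k(\phi)}$ variables and equally many convex LS problems, with the following property. For every $\beta\in\mathcal X$ and every initial fragment, with probability at least $1-\epsilon$,*
$$
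\|\widehat\beta-\beta\|_p\le C(\phi)\sqrt{\frac{\ln(2Mn/\epsilon)}{N\theta_1\theta_p}}\qquad\text{for all }p\in[1,\infty].
$$

*Proof.* Let $F_N=\frac1N\sum_tF_{x_t,y_t}$, with the fields (10). Each entry of $F_N(z_\beta)$ is an average of martingale differences, each conditionally supported in an interval of length at most 1. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\epsilon$,
$$
\|F_N(z_\beta)\|_\infty\le\delta:=\sqrt{\frac{M\ln(2Mn^k/\epsilon)}{2N}}. \tag{11}
$$
If $\theta_1=0$ the claimed bound is vacuous, so assume $\theta_1>0$.

Let $Q$ be a $\frac3{2\mu}$-Lipschitz extension of $(P|_U)^{-1}$ to $\mathbf R^M$. Put
$$
C_1=\max\{2,\,9C_0/\mu^2\},\qquad\rho_*=C_1\delta/\theta_1,\qquad\rho_j=\rho_*^{\,1-2^{-j}} .
$$
Start from $\beta^{(0)}=0$. Given $\beta^{(j)}$, let $\widehat z$ solve the VI with operator $F_N$ on the set
$$
Z_j=\{z:\|z-P[\beta^{(j)}]\|_1\le C_0\rho_j\}.
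$$
Then let $\beta^{(j+1)}$ minimize $\sum_t|Q(\widehat zx_t^{\otimes k})-bx_t|^2$ over $b\in\mathcal X$.

Assume (11). We show by induction that $\|\beta^{(j)}-\beta\|_1\le\rho_j$, which holds for $j=0$. If it holds for $j$, then $z_\beta\in Z_j$ by (8). By (9) and the VI,
$$
\frac1{2N}\sum_t|(\widehat z-z_\beta)x_t^{\otimes k}|^2\le\langle F_N(\widehat z)-F_N(z_\beta),\widehat z-z_\beta\rangle\le-\langle F_N(z_\beta),\widehat z-z_\beta\rangle\le2C_0\delta\rho_j .
$$
We have $Q(z_\beta x_t^{\otimes k})=\beta x_t$, and the LS step is a Euclidean projection onto a convex set containing $(\beta x_t)_t$. Consequently,
$$
\frac1N\sum_t|(\beta^{(j+1)}-\beta)x_t|^2\le C_1\delta\rho_j. \tag{12}
$$
It follows that $\|\beta^{(j+1)}-\beta\|_1\le\sqrt{\rho_*\rho_j}=\rho_{j+1}$, completing the induction.

Since $\theta_1\le1$, we have $\rho_*\ge N^{-1/2}$. So $\rho_J\le2\rho_*$ for $J=\lceil\log_2\log_2(2N)\rceil$. Take $\widehat\beta=\beta^{(J+1)}$. Then (12) gives $\theta_p\|\widehat\beta-\beta\|_p^2\le2C_1^2\delta^2/\theta_1$, which is the claim. $\square$

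*Remark* [Computing $\theta_1$]. The procedure may use the semidefinite lower bound on $\theta_1$ described in [1]. That bound is tight up to a factor depending only on $M$, so only $C(\phi)$ changes.

### C. Limits of monotone formulations

Neither the smoothness assumption in Theorem 3(i) nor the dependence of $k$ on $\phi$ can be removed.

**Theorem 5** (Monotonicity cannot be relaxed for Lipschitz links). *Let $M=2$.*

*(i) For every $\varepsilon\in(0,1/2]$ there is $\psi:\mathbf R^2\to\mathbf R^2$ satisfying*
$$
\frac{|u-v|}{1+\varepsilon}\le|\psi(u)-\psi(v)|\le(1+\varepsilon)|u-v|,\qquad
\langle\psi(u)-\psi(v),u-v\rangle\ge-\varepsilon|u-v|^2, \tag{13}
$$
*such that $\phi=q^*+\psi/10$ is admissible and $D_{\rm mon}(\phi,m)\ge3^m$ for all $m\ge1$.*

*(ii) For every $r\ge1$ there is an admissible $C^\infty$ link with $D_{\rm mon}(\phi,m)\ge\binom mr^{1/2}$ for all $m\ge r$.*

*Proof.* Consider a monotone formulation. Fix $\beta^\circ\in\mathcal X$ and $\nu\in\{1,2\}$, and put
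$$
z^\circ=z_{\beta^\circ},\qquad w_x=F_{x,0}(z^\circ)-F_{x,\nu}(z^\circ).
$$
If $\beta x\ne\beta^\circ x$, then (2) gives
$$
\langle\overline F_{x,\beta^\circ}(z^\circ),z_\beta-z^\circ\rangle\ge0>\langle\overline F_{x,\beta}(z^\circ),z_\beta-z^\circ\rangle .
$$
Subtracting, we find that for real $t\ne0$,
$$
\phi(\beta x)-\phi(\beta^\circ x)=te_\nu\quad\Longrightarrow\quad t\,\langle w_x,z_\beta-z^\circ\rangle>0. \tag{14}
$$
Below we identify $\mathbf R^2$ with $\mathbf C$.

(i) For each $m$, choose a parameter $\beta^\circ$ with $\|\beta^\circ\|_1\le1/2$ such that the $3^m$ points $a_{m,x}=\beta^\circ x$ are distinct and lie in the real interval $(2^{-m-2},2^{-m-1})$. A birthrate at the midpoint and small generic real interactions will do. Surround all these points, over all $m$ and $x$, by pairwise disjoint discs that avoid the origin.

Let $\psi$ be the identity outside the discs. In the disc centered at $a=a_{m,x}$, put $\psi(a)=a$ and
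$$
\psi(a+u)=a+u\exp\{i\alpha_{m,x}(\ln|u|)\}.
$$
Here $\alpha_{m,x}:\mathbf R\to[-\pi/2,\pi/2]$ is smooth, has compact support below the logarithm of the radius, and satisfies $|\alpha_{m,x}'|\le\varepsilon$.

For each $m$, choose small numbers $h_\sigma>0$ indexed by $\sigma\in\{-1,1\}^H$. If their logarithms are sufficiently far from one another, and sufficiently far below the logarithms of the $3^m$ radii, we can arrange that
$$
\alpha_{m,x}(\ln h_\sigma)=\sigma_x\pi/2\qquad\text{for all }x,\sigma .
$$

To verify (13), first keep only finitely many discs. The resulting map is smooth, with derivative $e^{i\alpha}(I+B)$, where $|\alpha|\le\pi/2$ and $\|B\|\le\varepsilon$. This derivative has norm at most $1+\varepsilon$ and symmetric part at least $-\varepsilon I$. The inverse map has the same form with $-\alpha$ in place of $\alpha$. Integration along segments gives (13), which passes to the pointwise limit $\psi$. Since $\psi(0)=0$, the link satisfies (1) and is admissible.

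Now let $\beta^\sigma\in\mathcal X$ be $\beta^\circ$ with its birthrate increased by $h_\sigma e_1$. Then
$$
\phi(\beta^\sigma x)-\phi(\beta^\circ x)=\sigma_xh_\sigma e_2/10 .
$$
By (14) with $\nu=2$, we have $\sigma_x\langle w_x,z_{\beta^\sigma}-z^\circ\rangle>0$ for all $x$ and $\sigma$. A nontrivial relation $\sum_x\lambda_xw_x=0$ would contradict this when $\sigma$ agrees with the signs of $\lambda$. Thus the $3^m$ vectors $w_x\in\mathbf R^D$ are linearly independent.

(ii) Let $\psi(u)=ue^{i\alpha(|u|)}$, where $\alpha$ is smooth, vanishes near $0$, and satisfies $\alpha(j/(r+1))=j\pi$ for $1\le j\le r+1$. This is a smooth diffeomorphism preserving $|u|$, so the link (1) is admissible.

Take $\beta^\circ=0$ and $\nu=1$, and restrict to the $2^m$ histories without events of category 2. For an $r$-element set $S$ of category-1 coordinates, let $\beta^S$ have the birthrate and the columns in $S$ equal to $e_1/(r+1)$, and all other columns zero. By (14),
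$$
\operatorname{sign}\langle w_x,z_{\beta^S}-z^\circ\rangle=(-1)^{1+|S\cap S(x)|}.
$$
Forster's theorem [15] states that a real matrix with a given $a\times b$ sign pattern $\Sigma\in\{-1,1\}^{a\times b}$ has rank at least $\sqrt{ab}/\|\Sigma\|$, where $\|\Sigma\|$ is the spectral norm. Here $a=2^m$, $b=\binom mr$, and the columns of $\Sigma$ are orthogonal. Hence $\|\Sigma\|=\sqrt a$ and $D\ge\sqrt b$. $\square$

## References

[1] A. Juditsky, A. Nemirovski, L. Xie, and Y. Xie, "Convex parameter recovery for interacting marked processes," arXiv:2003.12935, 2020.

[2] A. Juditsky and A. Nemirovski, "Signal recovery by stochastic optimization," arXiv:1903.07349, 2019.

[3] A. Juditsky, A. Nemirovski, Y. Xie, and C. Xu, "Generalized generalized linear models: Convex estimation and online bounds," arXiv:2304.13793, 2023.

[4] L. Zhu, J. Lee, and Y. Xie, "Beyond maximum likelihood: Variational inequality estimation for generalized linear models," arXiv:2511.03087, 2025.

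[5] J. Kivinen and M. K. Warmuth, "Relative loss bounds for multidimensional regression problems," *Machine Learning*, vol. 45, 2001.

[6] R. C. Williamson, E. Vernet, and M. D. Reid, "Composite multiclass losses," *J. Mach. Learn. Res.*, vol. 17, 2016.

[7] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *J. Mach. Learn. Res.*, vol. 17, 2016.

[8] J. Finocchiaro, R. Frongillo, and B. Waggoner, "Unifying lower bounds on prediction dimension of consistent convex surrogates," arXiv:2102.08218, 2021.

[9] J. Jia, "An unbounded gap between identification and identifiable elicitation: Central moments," arXiv:2610.24009, 2026.

[10] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," in *Proc. SODA*, 2017.

[11] S. Goel and A. R. Klivans, "Learning neural networks with two nonlinear layers in polynomial time," in *Proc. COLT*, 2019.

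[12] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[14] A. R. Klivans and A. A. Sherstov, "Lower bounds for agnostic learning via approximate rank," *Computational Complexity*, vol. 19, 2010.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[16] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

## Appendix: Proof of Lemma 2

*Step 1: polynomial maps.* Let $P:\mathbf R^2\to\mathbf R^2$ be a polynomial map such that the pairs $(\psi_c(u),P(u))$, $u\in[-1,1]^2$, are cyclically monotone. We claim that $P$ is constant.

On the open quadrant of the square with signs $\sigma=(\sigma_1,\sigma_2)$, we have $\psi_c(u)=A_\sigma u$, where
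$$
A_\sigma=\begin{pmatrix}1&-c\sigma_2\\-c\sigma_1&1\end{pmatrix}.
$$
The pairs $(u,A_\sigma^TP(u))$ are therefore cyclically monotone on this quadrant. The circulation of $A_\sigma^TP$ along a closed polygon is nonpositive in both orientations, so it vanishes. Cycles of length two show that the field is monotone. Thus $A_\sigma^TJ$ is symmetric and positive semidefinite on the quadrant, where $J=P'$.

Symmetry means
$$
J_{12}-c\sigma_1J_{22}=J_{21}-c\sigma_2J_{11}.
$$
This polynomial identity holds on an open set, hence everywhere. Combining the four choices of $\sigma$ gives $J_{11}=J_{22}=0$ and $J_{12}=J_{21}$. Positive semidefiniteness then gives
$$
0\le\det(A_\sigma^TJ)=-(1-c^2\sigma_1\sigma_2)J_{12}^2
$$
on the quadrant. Hence $J=0$, as claimed.

*Step 2: a finite grid.* Let $\mathcal P$ be the finite-dimensional space of polynomial maps of degree less than $r$ that vanish at $0$. We claim that for some $T=2^j\ge r$, no nonzero $P\in\mathcal P$ makes $(\psi_c,P)$ cyclically monotone on the grid $\Gamma/T$.

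Otherwise, choose such a $P$ of norm 1 for every large $j$ and pass to a convergent subsequence. The grids are nested, so the limit is cyclically monotone with $\psi_c$ on all of them, and by continuity on the square. It has norm 1 and vanishes at $0$, contradicting Step 1.

Fix such a $T$. By homogeneity of $\psi_c$, the same statement holds on $\Gamma$.

*Step 3: stability.* Suppose that no $\gamma$ has the required property. Take counterexamples with $\gamma\to0$ and pass to a limit. We obtain $f:\Gamma\to\mathbf R^2$ with $f(0)=0$ and $\max|f|=1$, such that $(\psi_c,f)$ is cyclically monotone and all differences of $f$ of order $r$ vanish.

Let $v_0=(-T,-T)$, and let $\Delta_1,\Delta_2$ be the forward differences in the two coordinates. Newton's formula reads
$$
f(v_0+(i,j))=\sum_{a,b=0}^{2T}\binom ia\binom jb\,\Delta_1^a\Delta_2^bf(v_0),\qquad0\le i,j\le2T .
$$
The terms with $a+b\ge r$ vanish. So $f$ is the restriction to $\Gamma$ of a nonzero element of $\mathcal P$, contradicting Step 2. $\square$
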